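# DP-REC without the Overhead: Optimal Rényi Privacy Accounting for All Bitrates

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-REC privatizes and compresses a federated update by sending the index of one of $2^b$ shared Gaussian samples. Its published guarantee charges twice the Rényi cost of the Gaussian mechanism and adds a failure probability of order $T/2^b$ over $T$ rounds. Without changing the algorithm, we remove the additive term at every bitrate. We also remove the factor two at all Rényi orders when the sampling rate is at most $1/2$, and on an explicit range of orders without sampling. As a local randomizer, DP-REC has the worst-case Rényi guarantee of the uncompressed Gaussian mechanism at every order $\alpha\ge2$, even against a server that sees all shared samples. No bitrate-independent bound can improve on these Gaussian values. Finally, we show that the noise of DP-REC can be calibrated to the aggregate of many clients.

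## 1 Introduction

Clients in federated learning need messages that are both short and differentially private (DP). Shared randomness makes short messages possible: the client and server generate a common list of candidate updates, and the client names one. But the server then also sees the rejected candidates, so the guarantee of the uncompressed mechanism does not carry over by post-processing.

Triastcyn, Reisser and Louizos (2021) built DP-REC on this idea. Their Theorem 1 states that $T$ rounds at bitrate $b$ are $(\varepsilon,\delta)$-DP with

$$\delta\le\min_\lambda e^{-\lambda\varepsilon}\prod_{t=1}^T e^{2\lambda c^{(t)}_{\lambda+1}}+\frac{12}{2^b}\sum_{t=1}^T e^{c_2^{(t)}},\tag{1}$$

where $c^{(t)}_\alpha$ bounds the Rényi divergence of the uncompressed Gaussian mechanism in both directions. The second term makes (1) vacuous at small bitrates. The factor two forces stronger clipping, and the authors report experiments suggesting that it is tight. Factors of two or more also appear in later analyses of private compression (Shah et al., 2022; Liu et al., 2024; Flamich et al., 2026).

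In this work, we analyze the finite candidate list directly, rather than treating it as an approximation to a Gaussian. First, we replace (1) by the moments-accountant bound of the uncompressed mechanism. A correction remains only at large orders without sampling, where we show that one is necessary. Second, we prove the optimal bitrate-independent guarantee for substituting one update for another. Third, we show that summing $n$ decoded updates reduces the Rényi cost by a factor of order $n$, for a fixed clipping ratio.

## 2 DP-REC with the privacy of the Gaussian mechanism

### 2.1 REC for efficient communication in FL

A client clips its update to norm $C$ and divides it by the prior standard deviation $\sigma$. This gives a vector $\theta$ with $\|\theta\|\le\mu:=C/\sigma$. It draws $K=2^b\ge2$ shared candidates $X_1,\dots,X_K\sim\mathcal N(0,I)$ and privately samples an index $J$ with

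$$\Pr[J=k\mid X_{1:K}]=\pi_k:=\frac{e^{\langle\theta,X_k\rangle}}{\sum_j e^{\langle\theta,X_j\rangle}}.$$

The server decodes $\sigma X_J$. The coordinates may also be split into fixed blocks that are encoded independently, each at its own bitrate. As in the original analysis, candidates are modeled as honestly generated independent Gaussians, fresh for each message.

Let $P_\theta$ be the joint law of **all candidates and all indices** of one message. Under $P_0$, the indices are uniform.

### 2.2 Privacy analysis of DP-REC

Write $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$ (Mironov, 2017). Let $\bar D_\alpha(P,Q)$ be the larger of the two directions. The cost of the sampled Gaussian mechanism is

$$c_\alpha(\gamma,\mu):=\bar D_\alpha\big((1-\gamma)\mathcal N(0,1)+\gamma\mathcal N(\mu,1),\ \mathcal N(0,1)\big).$$

Mironov et al. (2019) show how to compute it. In particular, $c_\alpha(1,\mu)=\alpha\mu^2/2$.

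We start with the comparison made by Triastcyn et al., in which an absent client corresponds to the prior. A *prior step* with parameters $(\gamma,\mu)$ is a release whose laws on two neighboring inputs, given any past transcript, are

$$(1-\gamma)P_0+\gamma P_\theta\quad\text{and}\quad P_0,\qquad\|\theta\|\le\mu.\tag{2}$$

Here $\theta$ may depend on the past. Their proof treats $\gamma=1$, and their accountant for $N$ clients uses $\gamma=1/N$. Our main result covers both.

**Theorem 1.** *Consider $T$ prior steps with fixed parameters $(\gamma_t,\mu_t)$, where $\gamma_t\in(0,\frac12]\cup\{1\}$. Put $c^{(t)}_\alpha=c_\alpha(\gamma_t,\mu_t)$ and*

$$r^{(t)}_\lambda=\begin{cases}0,&\gamma_t\le\frac12,\\ \frac12\log\cosh\big((\lambda\mu_t^2-\log2)_+\big),&\gamma_t=1.\end{cases}$$

*For every choice of blocks and bitrates and every real $\lambda>0$, step $t$ satisfies $\bar D_{\lambda+1}\le c^{(t)}_{\lambda+1}+r^{(t)}_\lambda$. Hence DP-REC is $(\varepsilon,\delta)$-DP with*

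$$\delta\le\inf_{\lambda>0}e^{-\lambda\varepsilon}\prod_{t=1}^Te^{\lambda\left(c^{(t)}_{\lambda+1}+r^{(t)}_\lambda\right)}.\tag{3}$$

*Proof.* See Appendix A.2. ∎

We always have $r^{(t)}_\lambda<c^{(t)}_{\lambda+1}$, so (3) improves on (1) at every order. The correction is zero when $\gamma_t\le1/2$ or $\lambda\mu_t^2\le\log2$.

**Substitution and client sampling.** Local DP compares two arbitrary updates. Such a comparison is also needed when each slot is filled by a secretly and uniformly chosen client. Removing client 1 from $N\ge2$ clients then changes the law of a slot from $\frac1N\sum_iP_{\theta_i}$ to $\frac1{N-1}\sum_{i>1}P_{\theta_i}$. This pair is the average over $i>1$ of the pairs

$$(1-\gamma)P_{\theta'}+\gamma P_\theta\quad\text{and}\quad P_{\theta'},\tag{4}$$

with $\gamma=1/N$, $\theta=\theta_1$ and $\theta'=\theta_i$.

**Theorem 2.** *Let $\|\theta\|,\|\theta'\|\le\mu$. For every choice of blocks and bitrates and every real $\alpha\ge2$,*

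$$D_\alpha(P_\theta\|P_{\theta'})\le\alpha\big(\|\theta\|^2+\|\theta'\|^2\big)\le2\alpha\mu^2=c_\alpha(1,2\mu).$$

*For every integer $\alpha\ge2$ and $\gamma\in(0,1]$, the pair (4) satisfies $\bar D_\alpha\le c_\alpha(\gamma,2\mu)$.*

*Proof.* See Appendix A.3. ∎

These are the worst-case values for a client who sends $\mathcal N(\theta,I)$ uncompressed. Since $e^{(\alpha-1)D_\alpha}$ is jointly convex, the bounds extend to averages of pairs, and they compose as in (3).

When the other clients are arbitrary, (4) is the pair to account for. Jensen's inequality and the formula $c_2(\gamma,\mu)=\log(1+\gamma^2(e^{\mu^2}-1))$ give $c_2(\gamma,2\mu)\ge4c_2(\gamma,\mu)$. By the next proposition, even twice the cost of (2) can therefore underestimate the cost of (4).

**Optimality.** The Gaussian values cannot be lowered, and the correction in Theorem 1 cannot be dropped.

**Proposition 3.** *Take one block and $\|\theta\|=\mu$.*

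1. *As $b\to\infty$, the pair (2) has $\liminf\bar D_\alpha\ge c_\alpha(\gamma,\mu)$. The pair (4) with $\theta'=-\theta$ has $\liminf\bar D_\alpha\ge c_\alpha(\gamma,2\mu)$.*
2. *For every $K$ and $\lambda>0$, $D_{\lambda+1}(P_0\|P_\theta)\ge\lambda\mu^2-\log K$.*

*Proof.* See Appendix A.4. ∎

Thus the factor two does occur for an unsampled prior step, in one direction, as $\lambda\to\infty$ at a fixed bitrate.

**Interplay of privacy and compression.** Compression only mildly attenuates the signal. For one block with $v=\|\theta\|^2$, Gaussian integration by parts and Lemma 6(a) below give

$$\mathbb EX_J=\Big(1-\mathbb E\sum_k\pi_k^2\Big)\theta,\qquad\mathbb E\sum_k\pi_k^2\le\frac{e^v}{e^v+K-1}.$$

With $\|\theta\|=1$ and seven bits, the mean shrinks by less than $2.1\%$.

### 2.3 Calibrating noise to the aggregate

Triastcyn et al. calibrate noise to a single client because their mechanism is not additive. Suppose instead that a trusted aggregator publishes only the sum of the decoded updates, and not their seeds or indices.

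**Theorem 4.** *Let $n\ge2$ clients encode independently, with arbitrary blocks and bitrates. Suppose every block of every normalized update has norm at most $\beta$; the choice $\beta=\mu$ is always valid. Changing one update from $\theta$ to $\theta'$ changes the law of the decoded sum by*

$$\bar D_\alpha\le\Big(1+\frac{\beta^2}4\Big)\frac{\alpha(\|\theta\|+\|\theta'\|)^2}{2(n-1)}\qquad\text{for all }\alpha>1.$$

*Proof.* See Appendix A.5. ∎

This is within a factor $(1+\beta^2/4)\frac n{n-1}$ of the worst case for a sum of uncompressed Gaussian messages.

## 3 Related work

DP-REC uses minimal random coding (Havasi et al., 2019). Shah et al. (2022) show that this code turns an $\varepsilon$-locally private mechanism into a $2\varepsilon$-locally private one. They approach $\varepsilon$ by allowing many candidates and a failure probability, and attain it with a modified code for cap-based mechanisms. These results need bounded likelihood ratios, which excludes the Gaussian mechanism. Feldman and Talwar (2021) avoid a loss in $\varepsilon$ with a different scheme, whose guarantees rely on pseudorandom generators.

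The Poisson private representation of Liu et al. (2024) simulates any mechanism exactly. With a parameter $a>1$, it turns $(\varepsilon,\delta)$-DP into $(2a\varepsilon,2\delta)$-DP against the decoder. Their refinement brings the multiplier close to one as $a\to1$, but their length bound then grows like $1/(a-1)$. The step-limited version of Flamich et al. (2026) keeps the multiplier $2a$. In comparison, Theorem 2 has multiplier one, no failure term and any fixed message length. It is specific to Gaussians, and the simulation is not exact. Exact simulation also gives the Gaussian guarantee for the aggregate, which Theorem 4 matches only up to the stated factor.

Our accounting follows Abadi et al. (2016). The doubled sensitivity in (4) parallels the one for fixed-size batches discussed by Lebeda et al. (2024). Tight integer-order subsampling bounds are known when both Rényi directions obey the same bound (Zhu and Wang, 2019; Steinke, 2022, Section 6.5). Theorem 1 needs more, because one direction can exceed the Gaussian value before sampling.

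The proofs use several established techniques. Lemma 5 is a semigroup comparison in the spirit of Hajek (1985). Inequality (9) is a case of Gaussian hypercontractivity (Nelson, 1973). Averages of lognormal variables also arise in the analysis of random allocation (Feldman and Shenfeld, 2025). Hiding a bounded coupling with independent noise, as in Theorem 4, is an idea used by Feldman et al. (2018).

## 4 Numerical comparison

Consider $T$ unsampled prior steps and put $\rho=T\mu^2/2$. If $\rho<\varepsilon\le T\log2$, the choice $\lambda=(\varepsilon-\rho)/(2\rho)$ has $r_\lambda=0$. Theorem 1 then gives the Gaussian moments-accountant bound

$$\delta\le\exp\!\big(-(\varepsilon-\rho)^2/(4\rho)\big).$$

For $\varepsilon>2\rho$, the first term of (1) is $\exp(-(\varepsilon-2\rho)^2/(8\rho))$. The table evaluates the bounds on $\delta$ for $T=1000$ and $\mu=0.02$.

| $\varepsilon$ | (1), $b\le13$ | (1), $b\to\infty$ | Theorem 1, any $b$ |
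|---|---|---|---|
| 2.2 | vacuous | $1.3\cdot10^{-1}$ | $6.7\cdot10^{-3}$ |
| 3.2 | vacuous | $7.4\cdot10^{-3}$ | $1.3\cdot10^{-5}$ |
| 4.2 | vacuous | $1.2\cdot10^{-4}$ | $2.1\cdot10^{-9}$ |

For aggregation, take the FEMNIST values $n=100$ and $\mu=1.41$ of Triastcyn et al. Before any sampling amplification, Theorem 4 lowers the per-round Rényi bound by a factor of about $66$ relative to a single Gaussian message.

## 5 Conclusion

In the settings above, DP-REC can use the Rényi accountant of the uncompressed Gaussian mechanism, apart from an explicit correction for unsampled prior steps at large orders. The bitrate can therefore be chosen on grounds of utility alone.

Our optimality statements concern Rényi bounds rather than their conversion to $(\varepsilon,\delta)$. We have not treated rates in $(1/2,1)$ in Theorem 1 or orders in $(1,2)$ in Theorem 2. We also leave open whether the full $(\varepsilon,\delta)$ curve under substitution is dominated by the Gaussian one.

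## Appendix A Proofs

### A.1 Moments of the likelihood ratio

Let $L=dP_\theta/dP_0$, with expectations taken under $P_0$. For one block, $L=K\pi_J$, and by symmetry we may fix $J=1$. For several blocks, $L$ is a product of independent factors of this form.

Let $B_1,\dots,B_K$ be independent standard Brownian motions and put $R_{k,u}=e^{B_k(u)-u/2}$. We write $R_u$ for a generic copy. It is a martingale with $\mathbb ER_u^a=e^{a(a-1)u/2}$. For one block with $v=\|\theta\|^2$, the vector $\pi$ has the law of $\operatorname{softmax}(B(v))$.

Put $s=\sum_j\pi_j^2$. The identity $\partial_j\pi_k=\pi_k(\mathbf 1_{j=k}-\pi_j)$ gives

$$\|\nabla\pi_k\|^2=\pi_k^2(1-2\pi_k+s),\qquad\tfrac12\Delta\pi_k=\pi_k(s-\pi_k).\tag{5}$$

For every nondecreasing $g$,

$$\sum_k\pi_kg(\pi_k)(s-\pi_k)=-\frac12\sum_{j,k}\pi_j\pi_k\big(g(\pi_j)-g(\pi_k)\big)(\pi_j-\pi_k)\le0.\tag{6}$$

We repeatedly use $\frac d{du}\mathbb EF(u,B(u))=\mathbb E(\partial_u+\frac12\Delta)F$. This is justified because every $F$ below is smooth and grows at most exponentially in space, together with its derivatives.

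**Lemma 5.** *Let $f(x)=(\eta_0+\eta_1x)^a$ with $\eta_0\ge0$, $\eta_1>0$ and $a\in[-1,0)\cup(1,\infty)$. For any blocks and bitrates, $\|\theta\|\le\mu$ implies $\mathbb Ef(L)\le\mathbb Ef(R_{\mu^2})$.*

*Proof.* The function $f$ is convex, and

$$x^3f''(x)=a(a-1)\eta_1^2\Big(\frac x{\eta_0+\eta_1x}\Big)^3(\eta_0+\eta_1x)^{a+1}$$

is nondecreasing.

First take one block. For $0\le u\le v$, let $f_u(x)=\mathbb Ef(xR_{v-u})$. Then $\partial_uf_u=-\frac12x^2f_u''$ and $f_u$ is convex. With $R=R_{v-u}$, the function $x^3f_u''(x)=\mathbb E[R^{-1}(xR)^3f''(xR)]$ is nondecreasing. Therefore $g_u=f_u'+\frac12xf_u''$ is nondecreasing, since $g_u'=(x^3f_u'')'/(2x^2)$.

Evaluate $\pi$ at $B(u)$ and put $x_k=K\pi_k$. By (5),

$$\begin{aligned}\frac d{du}\mathbb E\frac1K\sum_kf_u(x_k)&=\mathbb E\sum_k\pi_k\Big[\tfrac12x_kf_u''(x_k)(s-2\pi_k)+f_u'(x_k)(s-\pi_k)\Big]\\&=\mathbb E\sum_k\pi_kg_u(x_k)(s-\pi_k)-\frac12\mathbb E\sum_k\pi_k^2x_kf_u''(x_k).\end{aligned}$$

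This is nonpositive by (6) and convexity. Comparing $u=v$ with $u=0$ gives $\mathbb Ef(L)\le\mathbb Ef(R_v)$.

For several blocks, replace the factors of $L$ by independent lognormals one at a time. Conditioning on the other factors only changes $\eta_1$, so no replacement decreases the expectation. The final product has the law of $R_{\|\theta\|^2}$. Finally, $\mathbb Ef(R_u)$ is nondecreasing in $u$ by convexity. ∎

**Lemma 6.** *Take one block, let $v=\|\theta\|^2$, and put $\ell(\tau)=\log\big(1+(e^{\tau/2}-1)/K\big)$.*

*(a) For $a>1$: $\ \log\mathbb EL^a\le(a-1)\big(av/2-\ell(av)\big)$.*

*(b) For $p\ge2$: $\ \log\mathbb EL^{-p}\le p(p+1)v/2+(p-1)\ell(pv)$.*

*(c) For $p>0$: $\ \log\mathbb EL^{-p}\le p(p+1)v/2+\frac p2\log\cosh\big((pv-\log2)_+\big)$.*

*Part (c) also holds for any number of blocks.*

*Proof.* (a) Let $H(u)=\mathbb E\sum_k\pi_k^a$ at time $u$. By (5),

$$H'=\frac{a(a-1)}2\mathbb E\sum_k\pi_k^a(1-\pi_k)+\frac{a(a+1)}2\mathbb E\sum_k\pi_k^a(s-\pi_k).$$

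The second term is nonpositive by (6). Jensen's inequality for the probability measure $\mathbb E\sum_k\pi_k(\cdot)$ gives $\mathbb E\sum_k\pi_k^{a+1}\ge H^{a/(a-1)}$. So $y=H^{1/(a-1)}$ satisfies

$$y'\le\frac a2y(1-y),\qquad y(0)=1/K.$$

It follows that $1/y(v)-1\ge(K-1)e^{-av/2}$, that is, $Ky(v)\le e^{av/2-\ell(av)}$. Now use $\mathbb EL^a=(Ky(v))^{a-1}$.

For (b) and (c), write $L=KR_{1,v}/\sum_jR_{j,v}$. Tilting the measure by $R_{1,v}^{-p}$ shifts $B_1(v)$ by $-pv$. Hence

$$\mathbb EL^{-p}=e^{p(p+1)v/2}\,\mathbb ES^p,\qquad S=\frac1K\Big(e^{-pv}R_{1,v}+\sum_{j\ge2}R_{j,v}\Big).\tag{7}$$

For fixed weights $w_j>0$, the sum $S_u=\sum_jw_jR_{j,u}$ satisfies

$$\frac d{du}\mathbb ES_u^p=\frac{p(p-1)}2\sum_jw_j^2\,\mathbb E\big[R_{j,u}^2S_u^{p-2}\big].\tag{8}$$

(b) Take $w_j=1/K$, so that $S\le S_v$, and put $H(u)=\mathbb ES_u^p$. By symmetry, $\mathbb E[R_{1,u}S_u^{p-1}]=H$. Hölder's inequality gives

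$$\mathbb E\big[R_{1,u}^2S_u^{p-2}\big]\le(\mathbb ER_{1,u}^p)^{\frac1{p-1}}\big(\mathbb E[R_{1,u}S_u^{p-1}]\big)^{\frac{p-2}{p-1}}=e^{pu/2}H^{\frac{p-2}{p-1}}.$$

By (8), $(H^{1/(p-1)})'\le\frac p{2K}e^{pu/2}$. Integrating from $H(0)=1$ gives $H(v)\le e^{(p-1)\ell(pv)}$, and (7) finishes the proof.

(c) If $p\le1$, then $\mathbb ES^p\le(\mathbb ES)^p\le1$. Otherwise take the weights of (7), so that $S=S_v$. For $p\ge2$, Hölder's inequality gives $\mathbb E[R_{j,u}^2S_u^{p-2}]\le e^{(p-1)u}\|S_u\|_p^{p-2}$. By (8), $\frac d{du}\|S_u\|_p^2\le(p-1)e^{(p-1)u}\sum_jw_j^2$, and so

$$\|S\|_p^2\le\Big(\sum_jw_j\Big)^2+(e^{pv}-1)\sum_jw_j^2.\tag{9}$$

For $1<p<2$, (9) follows from $\|S\|_p^2\le\mathbb ES^2=(\sum_jw_j)^2+(e^v-1)\sum_jw_j^2$.

Put $z=e^{pv}$ and $y=(1-1/z)/K\ge0$. The right side of (9) equals

$$1+(z-2)y-zy^2\le1+\frac{(z-2)_+^2}{4z}=\cosh\big((pv-\log2)_+\big).$$

This proves (c) for one block. The function $\tau\mapsto\log\cosh((\tau-\log2)_+)$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Summing over blocks proves the general case. ∎

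### A.2 Proof of Theorem 1

The next lemma shows that sampling absorbs the excess in Lemma 6(c).

**Lemma 7.** *Let $\lambda\ge1$, $\gamma\in(0,1]$, $v>0$ and $p=\gamma(\lambda+2)-2$. Let $\Lambda>0$ satisfy $\mathbb E\Lambda=1$, $\mathbb E\Lambda^2\le e^v$ and $\mathbb E\Lambda^{-1}\le e^v$. Assume one of the following:*

1. *$p\le1$;*
2. *$p>1$ and $\mathbb E\Lambda^{-p}\le e^{p(p+1)v/2}$;*
3. *$p>1$, $\gamma\le1/2$ and $\mathbb E\Lambda^{-p}\le e^{p(p+1)v/2}\cosh(pv)^{p/2}$.*

*Then $\mathbb E(1-\gamma+\gamma\Lambda)^{-\lambda}\le G(v)$, where $G(u):=\mathbb E(1-\gamma+\gamma R_u)^{\lambda+1}$.*

*Proof.* Put $A=\lambda(\lambda+1)\gamma^2$ and $m=\gamma(\lambda-1)\ge0$. Define

$$\psi_p(x)=\int_1^x(x-y)y^{-p-2}\,dy.$$

For $p\ne0,-1$, we have $\mathbb E\psi_p(\Lambda)=(\mathbb E\Lambda^{-p}-1)/(p(p+1))$.

Since $1-\gamma+\gamma x\ge x^\gamma$, the second derivative of $(1-\gamma+\gamma x)^{-\lambda}$ is at most $Ax^{-p-2}$. Taylor's formula at $1$ and $\mathbb E\Lambda=1$ give

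$$\mathbb E(1-\gamma+\gamma\Lambda)^{-\lambda}\le1+A\,\mathbb E\psi_p(\Lambda).\tag{10}$$

On the other side, $G(0)=1$ and

$$G'(u)=\frac A2\mathbb E\big[R_u^2(1-\gamma+\gamma R_u)^{\lambda-1}\big]\ge\frac A2\mathbb ER_u^{m+2}=\frac A2e^{(m+1)(m+2)u/2}.\tag{11}$$

*Case 1.* Here $p\in[-2,1]$. For each $x$, $\psi_p(x)$ is convex in $p$. Thus

$$\mathbb E\psi_p(\Lambda)\le\max\{\mathbb E\psi_{-2}(\Lambda),\mathbb E\psi_1(\Lambda)\}\le(e^v-1)/2.$$

By (11), $G(v)\ge1+A(e^v-1)/2$, so (10) gives the claim.

*Case 2.* We have $p=m+3\gamma-2\le m+1$. Integrating (11) gives

$$G(v)\ge1+A\,\frac{e^{p(p+1)v/2}-1}{p(p+1)},$$

which is at least the right side of (10).

*Case 3.* Now $p\le m$. Since $2\gamma\le1$, the weighted AM–GM inequality gives the stronger bound

$$1-\gamma+\gamma x=(1-2\gamma)+2\gamma\,\frac{1+x}2\ge\Big(\frac{1+x}2\Big)^{2\gamma}=x^\gamma\cosh\big(\tfrac12\log x\big)^{2\gamma}.$$

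Insert this into the formula for $G'$. After tilting by $R_u^{m+2}$, the variable $\log R_u$ has mean $(m+\frac32)u$. Jensen's inequality for the convex function $\cosh^{2m}$ yields

$$G'(u)\ge\frac A2e^{(m+1)(m+2)u/2}\cosh\big((m+\tfrac32)u/2\big)^{2m}\ge\frac A2e^{(p+1)(p+2)u/2}\cosh(pu/2)^{2p}.$$

Let $H(u)=e^{p(p+1)u/2}\cosh(pu)^{p/2}$. Since $\cosh(y/2)^4\ge\cosh y$, we obtain $G'(u)\ge\frac A2e^{(p+1)u}H(u)$. Also,

$$\frac{H'(u)}{p(p+1)}=\frac{H(u)}2\Big(1+\frac p{p+1}\tanh(pu)\Big)\le\frac12e^{pu}H(u).$$

Integrating gives $G(v)\ge1+A(H(v)-1)/(p(p+1))$, which is at least the right side of (10). ∎

*Proof of Theorem 1.* Fix a step and drop the index $t$. The two values of $e^{\lambda D_{\lambda+1}}$ for the pair (2) are

$$\mathbb E(1-\gamma+\gamma L)^{\lambda+1}\quad\text{and}\quad\mathbb E(1-\gamma+\gamma L)^{-\lambda}.$$

Replacing $L$ by $R_{\mu^2}$ gives the two Gaussian values, whose maximum is $e^{\lambda c_{\lambda+1}}$.

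Lemma 5 bounds the first expectation by $e^{\lambda c_{\lambda+1}}$ for all $\lambda>0$. It does the same for the second when $\lambda\le1$. It remains to bound the second when $\lambda>1$.

- If $\gamma=1$, Lemma 6(c) with $p=\lambda$ gives the bound $e^{\lambda(c_{\lambda+1}+r_\lambda)}$.
- If $\gamma\le1/2$, apply Lemma 7 with $\Lambda=L$ and $v=\mu^2$. Lemma 5 supplies the moments of orders $2$ and $-1$. Either case 1 applies, or case 3 does by Lemma 6(c). The resulting bound is $G(\mu^2)\le e^{\lambda c_{\lambda+1}}$.

These bounds hold for every past transcript. Let $Z$ be the log-likelihood ratio of the whole transcript in either direction, distributed under the numerator law. Conditioning step by step gives

$$\mathbb Ee^{\lambda Z}\le\prod_te^{\lambda(c^{(t)}_{\lambda+1}+r^{(t)}_\lambda)}.$$

Since $\delta\le\Pr[Z>\varepsilon]$ in each direction, Markov's inequality proves (3). ∎

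### A.3 Proof of Theorem 2

We choose Hölder exponents so that the saving in Lemma 6(a) cancels the excess in Lemma 6(b).

Both sides of the first inequality are additive over blocks, so take one block. Let $v=\|\theta\|^2$, $v'=\|\theta'\|^2$ and $L'=dP_{\theta'}/dP_0$. If $v'=0$, use Lemma 6(a). If $v=0$, use Lemma 6(c) and $\log\cosh y\le y$ for $y\ge0$. Otherwise set

$$p=\max\{2,\ \alpha-1+\alpha v/v'\},\qquad x=\frac\alpha{p-\alpha+1},\qquad a=xp.$$

Then $\alpha/a+(\alpha-1)/p=1$, with both terms positive. In particular, $a>1$ and $\alpha(1-1/a)=(\alpha-1)(1+1/p)$. Hölder's inequality gives

$$e^{(\alpha-1)D_\alpha(P_\theta\|P_{\theta'})}=\mathbb E[L^\alpha L'^{\,1-\alpha}]\le(\mathbb EL^a)^{\alpha/a}(\mathbb EL'^{\,-p})^{(\alpha-1)/p}.$$

By Lemma 6(a) and (b), and since $\ell\ge0$,

$$\begin{aligned}D_\alpha(P_\theta\|P_{\theta'})&\le\frac{p+1}2(xv+v')-\Big(1+\frac1p\Big)\ell(pxv)+\Big(1-\frac1p\Big)\ell(pv')\\&\le\frac{p+1}2(xv+v')+\Big(1-\frac1p\Big)\big(\ell(pv')-\ell(pxv)\big).\end{aligned}\tag{12}$$

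If $p=\alpha-1+\alpha v/v'$, then $xv=v'$. The right side of (12) equals $(p+1)v'=\alpha(v+v')$.

Otherwise $p=2>\alpha-1+\alpha v/v'$. Then $\alpha<3$, $x=\alpha/(3-\alpha)$ and $xv<v'$. Since $\ell'\le1/2$, the right side of (12) is at most

$$\tfrac32(xv+v')+\tfrac12(v'-xv)=xv+2v'.$$

Using $x-\alpha=(\alpha-2)x$ and $\alpha\ge2$, we conclude that

$$xv+2v'=\alpha(v+v')-(\alpha-2)(v'-xv)\le\alpha(v+v').$$

For the sampled statement, allow any blocks, let $\Lambda=dP_\theta/dP_{\theta'}$, and take expectations under $P_{\theta'}$. The first part, applied in both directions, gives $\mathbb E\Lambda^k\le\mathbb ER_{4\mu^2}^k$ for all real $k\ge2$ and $k\le-1$. Equality holds at $k=0,1$. For integer $\alpha$, the binomial theorem then gives

$$\mathbb E(1-\gamma+\gamma\Lambda)^\alpha\le\mathbb E(1-\gamma+\gamma R_{4\mu^2})^\alpha.$$

Cases 1 and 2 of Lemma 7, with $\lambda=\alpha-1$ and $v=4\mu^2$, give the same bound in the reverse direction. ∎

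### A.4 Proof of Proposition 3

For part 1, take $\theta'=0$ or $\theta'=-\theta$. The two values of $e^{(\alpha-1)D_\alpha}$ are

$$\mathbb E\big[L'(1-\gamma+\gamma L/L')^a\big],\qquad a\in\{\alpha,1-\alpha\}.$$

Fix $J=1$ and use one infinite sequence of candidates for all $K$. By the strong law of large numbers, $L\to e^{\langle\theta,X_1\rangle-\|\theta\|^2/2}$ almost surely, and likewise for $L'$. These limits are the Gaussian likelihood ratios, so Fatou's lemma proves the claim.

For part 2, note that $L^{-1}\ge K^{-1}e^{\langle\theta,X_2-X_1\rangle}$. Hence $\mathbb EL^{-\lambda}\ge K^{-\lambda}e^{\lambda^2\mu^2}$. ∎

### A.5 Proof of Theorem 4

We work in units of $\sigma$ and put $\kappa=1+\beta^2/4$. Let $\varphi$ be the standard Gaussian density. A decoded block with input $\vartheta$ has density $\varphi(x)h(\langle\vartheta,x\rangle)$, where

$$h(y)=K\,\mathbb E\frac{e^y}{e^y+U},\qquad U=\sum_{j\ge2}e^{\langle\vartheta,X_j\rangle}.$$

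For fixed $U$, the function $\log\frac{e^y}{e^y+U}$ has first derivative in $(0,1)$ and second derivative at least $-1/4$. Mixtures of log-convex functions are log-convex, by Hölder's inequality. Therefore $h$ is nondecreasing, $h(y)e^{-y}$ is nonincreasing, and $h(y)e^{y^2/8}$ is log-convex.

*The protected client.* By the two monotonicity properties, the decoded coordinate along $\vartheta$ lies between $\mathcal N(0,1)$ and $\mathcal N(\|\vartheta\|,1)$ in likelihood-ratio order, and hence in stochastic order. The orthogonal coordinates are independent standard Gaussians. Quantile coupling thus places the decoded block within distance $\|\vartheta\|$ of a standard Gaussian.

Apply this in each block, using the same Gaussian vector for both inputs. This couples the decoded updates $Y$ and $Y'$ so that, almost surely,

$$\|Y-Y'\|\le\|\theta\|+\|\theta'\|.\tag{13}$$

*The other clients.* Each of the other $k=n-1$ decoded updates has a positive density $g_i$ such that $g_i(x)e^{\kappa\|x\|^2/2}$ is log-convex. Their sum has density

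$$w(x)\propto\int_{y_1+\dots+y_k=0}\ \prod_{i=1}^kg_i(x/k+y_i)\,dy,$$

with $w=g_1$ when $k=1$. Each integrand becomes log-convex in $x$ after multiplication by $e^{\kappa\|x\|^2/(2k)}$. Hence $\log w(x)+\kappa\|x\|^2/(2k)$ is convex.

For a shift $d$, apply this convexity to $x-d=\frac1\alpha(x-\alpha d)+(1-\frac1\alpha)x$. It gives

$$w(x-d)^\alpha w(x)^{1-\alpha}\le w(x-\alpha d)\exp\Big(\frac{\kappa\alpha(\alpha-1)\|d\|^2}{2k}\Big).$$

Integrating shows that two translates of $w$ differing by $d$ satisfy $\bar D_\alpha\le\kappa\alpha\|d\|^2/(2k)$. Given $(Y,Y')$, the two decoded sums have such laws with $d=Y-Y'$. The theorem follows from (13) and the joint convexity of $e^{(\alpha-1)D_\alpha}$. ∎
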